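# The Snap Is Exact: Convergence of Attention under Joint Training in a 1-layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

The *scan and snap* theory of Tian, Wang, Chen and Du describes how attention in a 1-layer Transformer sharpens and then slows down. It studies a reduced system, in which the decoder is solved for with attention held fixed. We analyze the joint gradient flow of the same model without this reduction, and prove that **attention converges**. The limiting patterns of different sequence classes have disjoint supports, and the error is $O((\ln t)^{-\nu})$ for some $\nu>0$. If each class contains a distinct token and at most one common token, this holds for all token probabilities, class priors and learning rates. For arbitrary patterns of common tokens, it holds under a smallness condition checked only at initialization. Distinct tokens above a threshold keep at least half of their initial weight forever, and a common token can be kept permanently by one class. In a symmetric case with $K$ classes and vocabulary size $M$, attention on the common token decays with exact exponent $(K-1)/(M-1)$ in $\ln t$, whereas the reduced system gives $1/2$.

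## 1 Introduction

A Transformer trained to predict the next token learns which contextual tokens to combine. Cross-entropy keeps pushing the weights to infinity on separable data, so it is not clear whether this combination ever settles, or whether a single token eventually takes all the attention.

Tian et al. [1] studied this question for one attention layer followed by $\ell_2$-normalization and a linear decoder. Their Theorems 3 and 4 show a fast *scanning* phase and then a slow *snapping* phase. The analysis assumes that the decoder learns much faster than attention, modifies the decoder gradient, and requires weakly correlated classes. The snapping theorem also takes a single common token and replaces the attention normalizers by constants. In the resulting system, attention slows down but keeps sharpening: the relative gain of the dominant token over the other distinct tokens still diverges.

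In this paper we keep the model and analyze its unmodified joint gradient flow. We establish three properties.

- **Exact snap** (Theorem 3, our main result). Attention converges, and each common token is kept by at most one class. With a single common token, we need no assumption on the learning rates or on the strength of the correlations.
- **No winner-takes-all** (Theorem 2). Distinct tokens stay ordered by frequency. Those above a threshold never lose more than half of their weight, so their relative gains are bounded for all time.
- **Fates of common tokens** (Theorems 4 and 5). A common token that is rare enough in all classes but one is kept by that class. In the symmetric case it is dropped by all classes, and we compute the exact exponent when all distinct tokens survive.

The difference from the reduced system comes from the decoder's memory. The decoder integrates past attention patterns, and its growing norm pulls attention towards them more and more strongly.

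**Closest works on joint dynamics.** JoMA [2] gives invariants that link attention to the next layer. It solves the resulting dynamics under stationary backpropagated gradients, and obtains winner-takes-all behavior for linear activations. Vashisht and Ramaswamy [3] allow arbitrary learning rates in a version of the task without output normalization. Their distinct tokens are equiprobable and their background has mean zero, which reduces the flow to two scalars. Varre, Rofin and Flammarion [4] prove order preservation and a one-hot limit for a value–softmax model with one target and no output normalization. To our knowledge, convergence of attention under the joint flow of the normalized model of [1] has not been proved before.

## 2 Related Works

**Training dynamics of attention.** Max-margin token selection is studied in [5]. Huang, Liang and Yang [6] analyze two-stage training for next-token prediction, and Yang et al. [7] analyze gradient flow on a word co-occurrence task. Im et al. [8] give closed forms for the early stage of training. These works use different models or cover a different part of the trajectory.

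**Implicit bias of cross-entropy.** We adapt the smoothed-margin argument of Lyu and Li [9]. Ji and Telgarsky [10] derive directional convergence of homogeneous networks from a Łojasiewicz inequality, and we follow that general strategy. Their theorem does not apply here, because the model is not homogeneous in the attention logits. We prove the required inequality directly, and we prove that the data are fitted rather than assuming it. Orthogonal frames are known to arise for nonnegative features in work on neural collapse [11, 12]. Here the features are additionally tied together by shared attention logits and by the token probabilities.

## 3 Problem Setting

**Notation.** Norms and inner products are Euclidean or Frobenius unless marked otherwise. The vectors $e_n$ form the standard basis of $\mathbb R^M$, and $\circ$ is the entrywise product.

### 3.1 Data Generation and Model

We use the long-sequence model of [1]. There are $K$ sequence classes, with $2\le K<M$. Class $n$ has prior $\pi_n>0$, next token $n$, query token $\psi(n)$, and contextual token distribution $p_n=(p_{nl})_{l\in[M]}$. Class $n$ *contains* token $l$ if $p_{nl}>0$. A token is *distinct* if exactly one class contains it, and *common* if several do. Let $D_n$ be the set of distinct tokens of class $n$.

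The decoder $Y\in\mathbb R^{M\times M}$ has rows $y_l$, and the attention logits $Z\in\mathbb R^{M\times M}$ have rows $z_m$. Set

$$
N_n=\|p_n\circ e^{z_{\psi(n)}}\|,\qquad f_n=\frac{p_n\circ e^{z_{\psi(n)}}}{N_n},\qquad w_n=Y^\top f_n,\qquad \alpha_n=\operatorname{softmax}(w_n).
$$

We call $f_{nl}$ the *weight* of token $l$ in class $n$. The attention distribution is $f_n/\|f_n\|_1$, so it converges whenever $f_n$ does. With $L=-\sum_n\pi_n\ln\alpha_{nn}$, training is

$$
\dot Y=-\eta_Y\nabla_YL,\qquad \dot Z=-\eta_Z\nabla_ZL,\qquad Y(0)=Z(0)=0, \tag{1}
$$

where $\eta_Y,\eta_Z>0$. We write

$$
\epsilon=\eta_Z/\eta_Y,\qquad F=[f_1,\dots,f_K],\qquad W=F^\top Y,\qquad G=F^\top F=I+E.
$$

The total overlap between classes is $h=\sum_{n\ne k}G_{nk}$.

### 3.2 Reparameterization

We measure time by accumulated prediction error. Define

$$
Q=\sum_n\pi_n(1-\alpha_{nn}),\qquad s=\eta_Y\int_0^tQ,\qquad r_n=\frac{\pi_n(e_n-\alpha_n)}{Q},\qquad q_n=r_{nn}.
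$$

Let $R\in\mathbb R^{K\times M}$ have rows $r_n$. A prime denotes $d/ds$.

**Lemma 1 (Joint dynamics).** *The flow (1) exists for all $t\ge0$, $s\to\infty$ as $t\to\infty$, and*

$$
Y'=FR,\qquad z_{ml}'=\epsilon\sum_{n\in\psi^{-1}(m)}f_{nl}\,(y_l-f_{nl}w_n)^\top r_n. \tag{2}
$$

The proof is in Appendix A.

### 3.3 Assumptions

Put

$$
b=\frac{3\ln M}{\min_n\pi_n},\qquad \delta=\|E(0)\|^2+\frac{h(0)}M+\epsilon K^2b^2,
$$

and let $C_0$ be the absolute constant in Theorem 2.

**Assumption 1.** *Every class contains a distinct token, and at least one of the following holds.*

- **(A)** *Every class contains at most one common token.*
- **(B)** *Every class $n$ has a token $l\in D_n$ with $f_{nl}(0)^2\ge C_0\delta$.*

Case (A) extends the single-common-token setting of [1, Theorem 4]. It places no restriction on probabilities, priors, queries or learning rates.

Case (B) allows any pattern of common tokens. The weak-correlation condition $\|E\|_{\rm op}<1/K$ of [1], imposed only at $t=0$, gives $\delta\le 1/K+1/M+\epsilon K^2b^2$. Unlike [1], case (B) requires a sufficiently frequent distinct token in each class. It does not require $M\gg K^2$ or a lower bound on the eigenvalues of $E$.

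## 4 Dynamics of $Y$

Let $\beta=M/(M-1)$, $\gamma=\beta/K$ and $\zeta_n=\beta(e_n-\mathbf 1/M)$. Let $R_*$ have rows $\zeta_n/K$. This is the value of $R$ for balanced, orthogonal classes. For $s>0$ define

$$
U=\frac Ys,\qquad V=sU'=FR-U,\qquad \mu(s)=\int_0^s\Big(\|Y'\|^2+\frac{\|Z'\|^2}{\epsilon}\Big).
$$

The matrix $V$ measures the mismatch between the current decoder update and the average of all past updates. We control both layers through the potential

$$
\Delta(s)=\gamma+\|U\|^2-\frac{2(\mu-b)}{s}.
$$

**Theorem 1 (A potential for joint training).** *For all data, all learning rates and all $s>0$,*

$$
s\Delta'\le-2\|V\|^2-2\|Z'\|^2/\epsilon, \tag{3}
$$

$$
\|U-FR_*\|^2+\frac{\gamma^2h}{M}\ \le\ \Delta\ \le\ \|V\|^2+\gamma-\|FR\|^2+\frac{4b}{s}. \tag{4}
$$

The proof is in Appendix B. When $\Delta$ is small, the classes barely overlap and attention can be read off from the averaged decoder $U$.

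## 5 The Dynamics of Self-attention

**Theorem 2 (Fates of distinct tokens).** *There is an absolute constant $C_0$ such that the following hold for all data and learning rates.*

- **(a)** *If $l,l'\in D_n$ and $p_{nl}>p_{nl'}$, then $f_{nl}(t)>f_{nl'}(t)$ for all $t$.*
- **(b)** *If $l\in D_n$ and $f_{nl}(0)^2\ge C_0\delta$, then $f_{nl}(t)\ge\frac12f_{nl}(0)$ for all $t$.*

The proof is in Appendix C. Part (a) recovers the frequency ordering of [1] for the joint flow, by a no-crossing argument similar to that of [4].

Part (b) rules out winner-takes-all in any class with two distinct tokens above the threshold. For such a token $l$, the relative gain $f_{nl'}^2/f_{nl}^2-1$ of every other token stays below $4/f_{nl}(0)^2$.

## 6 The Snap: Token Combination Converges

**Theorem 3 (Exact snap).** *Under Assumption 1, there are $\nu>0$ and nonnegative unit vectors $f_1^\infty,\dots,f_K^\infty$ with pairwise disjoint supports such that*

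$$
\|f_n(t)-f_n^\infty\|=O\big((\ln t)^{-\nu}\big)\qquad\text{for every }n.
$$

*Moreover,*

$$
\frac{Y(t)}{\ln t}\to\sum_nf_n^\infty\Big(e_n-\frac{\mathbf 1}M\Big)^{\!\top},\qquad \limsup_{t\to\infty}\ \eta_Y\,t\,L(t)\le\frac{K(M-1)}M .
$$

The proofs for this section are in Appendix D. By disjointness, each common token is kept by at most one class. The next result shows that "at most one" cannot be replaced by "none".

**Theorem 4 (A common token can be kept).** *Fix the priors, queries and learning rates. Let $p_1^0,\dots,p_K^0$ have disjoint supports. If $p\to p^0$ through data satisfying Assumption 1(A), then $f_n^\infty\to p_n^0/\|p_n^0\|$ for every $n$.*

For example, let $p_1=p_1^0$ contain a token $c$ and at least one other token. For $n\ge2$, set $p_n=(1-\theta)p_n^0+\theta e_c$. For small $\theta>0$, the token $c$ is common to all classes, yet class 1 keeps almost all of its initial weight on $c$ in the limit.

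Symmetry prevents this outcome. Call the data *symmetric* if the priors are uniform, there is a single query, there is a single common token $c$ with the same probability in every class, and all classes have the same nonempty list of distinct-token probabilities. Then $f_{nc}$ does not depend on $n$, so Theorem 3 gives $f_{nc}\to0$.

**Theorem 5 (Exact exponent).** *Suppose the data are symmetric and every distinct token has positive limiting weight. Let $\kappa=(K-1)/(M-1)$. Then for some $C>0$,*

$$
\|y_c(t)\|\sim C(\ln t)^{1-\kappa},\qquad 0<\limsup_{t\to\infty}\ (\ln t)^{\kappa}f_{nc}(t)<\infty .
$$

*The attention logit of every distinct token tends to $+\infty$.*

The positivity hypothesis holds in each of the following cases:

- The distinct tokens are equiprobable, since they then keep equal weights.
- All distinct tokens meet the threshold of Theorem 2(b).
- The common token is sufficiently rare, by Theorem 4.

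Theorem 5 shows that the rate in Theorem 3 cannot in general be improved beyond a power of $\ln t$. It also separates the joint flow from the reduced system in two ways. First, the proof of [1, Theorem 4] gives a common-token weight of order $(\ln t)^{-1/2}$, whatever $K$ and $M$ are. Second, in [1, Theorem 3] the relative gain of token $l$ is proportional to the growth factor $e^{2z_{ml}}$. In Theorem 5 all these growth factors diverge, while all relative gains between distinct tokens converge.

## 7 Discussion and Limitations

**Model.** We treat population gradient flow in the long-sequence limit, with $Y$ and $Z$ as free parameters. Finite sequences, stochastic updates, positional encoding and residual connections are not covered. We report no experiments.

**Many common tokens.** When a class contains several common tokens, we need (B). Its only role in Theorem 3 is to keep one distinct token of each class bounded away from zero weight. We do not know whether attention converges for arbitrary data.

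**Constants.** We have not optimized $C_0$, and the exponent $\nu$ depends on the problem. Outside the cases above, we make no claim that rare distinct tokens survive.

## 8 Conclusion and Future Work

Under Assumption 1, the token combination learned by joint training converges to a limit in which no two classes share a token. Sufficiently frequent distinct tokens all remain in this limit. Natural next steps are to determine which class keeps a given common token, and to extend the potential to stochastic updates.

## A Proof of Section 3

The numbers $q_n$ are positive and sum to 1. The entries $r_{nj}$ with $j\ne n$ are negative and sum to $-q_n$. Hence

$$
\beta q_n^2\le\|r_n\|^2\le2q_n^2,\qquad r_n(u)^\top r_n(s)>0\quad\text{for all }u,s. \tag{5}
$$

The first inequality is an equality only if $r_n=q_n\zeta_n$.

*Proof of Lemma 1.* The loss is smooth and nonnegative, so the speed of the flow is square integrable. Thus there is no finite-time blow-up. Equation (2) follows from the chain rule and

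$$
\partial w_n/\partial z_{\psi(n)l}=f_{nl}y_l-f_{nl}^2w_n.
$$

By (5), $\|Y'\|\le\sqrt2$. If $s$ were bounded, then $Y$ would be bounded and $Q$ would be bounded below. This would force $s\to\infty$, a contradiction. ∎

We record some consequences of (2). Every row of $Y$ and of $Z$ sums to zero. For $l\in D_n$, write $z_l=z_{\psi(n)l}$ and $a_l=Y_{ln}$. Then

$$
y_l'=f_{nl}r_n,\qquad z_l'/\epsilon=f_{nl}\,y_l^\top r_n-f_{nl}^2\,w_n^\top r_n. \tag{6}
$$

In particular, $a_l'=f_{nl}q_n$, $a_l\le\|y_l\|\le\sqrt2a_l$, and $y_l^\top r_n\ge0$.

For $j\ne n$, call $d_{nj}=w_{nn}-w_{nj}$ a *gap*, and let $d_*$ be the smallest gap. The plain average of the gaps of class $n$ is $w_n^\top\zeta_n=\beta w_{nn}$. The quantity $w_n^\top r_n/q_n$ is their average with weights proportional to $e^{-d_{nj}}$. These weights favor smaller gaps, so

$$
q_nd_*\le w_n^\top r_n\le\beta q_nw_{nn}. \tag{7}
$$

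Finally, $R_*R_*^\top=\gamma^2(I-\mathbf 1\mathbf 1^\top/M)$ is invertible because $K<M$, and $\langle R,R_*\rangle=\|R_*\|^2=\gamma$. Therefore

$$
\|FR_*\|^2=\gamma-\frac{\gamma^2h}M,\qquad \gamma-\|FR\|^2\le h-\|R-R_*\|^2. \tag{8}
$$

The inequality uses $\|R\|^2=\gamma+\|R-R_*\|^2$ and $|r_n^\top r_k|\le2q_nq_k\le1$ for $n\ne k$.

## B Proof of Section 4

**Lemma 2.** *We have $\mu-b\le d_*\le\langle W,R\rangle\le\mu+b$. Both $\ln(1/L)$ and $\ln(1/Q)$ equal $\mu+O(1)$, and $Q/L\to1$ if $L\to0$.*

*Proof.* Put $\pi_*=\min_n\pi_n$ and $\lambda=b/3$. Since $L\le L(0)=\ln M$, the class losses $L_n=-\ln\alpha_{nn}$ satisfy $L_n\le L/\pi_*\le\lambda$. From $x/(1+x)\le1-e^{-x}\le x$ we get

$$
\frac1L\le\frac1Q\le\frac1L+\frac1{\pi_*}\le\frac{1+\lambda}L.
$$

The chain rule gives $\mu'=-L'/Q$. Integrating,

$$
\ln\frac{\ln M}L\le\mu\le\ln\frac{\ln M}L+\lambda .
$$

This proves the second sentence of the lemma.

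Next, $e^{-d_*}\le e^{L/\pi_*}-1\le e^\lambda L/\pi_*$. Hence $d_*\ge\mu-2\lambda-\ln\lambda\ge\mu-b$.

The numbers $|r_{nj}|$ with $j\ne n$ form a probability distribution on fewer than $M^2$ pairs, and $\langle W,R\rangle=\sum|r_{nj}|d_{nj}\ge d_*$. They satisfy $|r_{nj}|\le e^{-d_{nj}}/Q$. Bounding their entropy by $2\ln M$ gives

$$
\langle W,R\rangle\le\ln(1/Q)+2\ln M\le\mu+\ln(1+\lambda)+\lambda\le\mu+b,
$$

where we used $M\ge3$ and $\pi_*\le1/2$. ∎

*Proof of Theorem 1.* Lemma 2 gives $(\mu-b)/s\le\langle U,FR\rangle=\langle U,U+V\rangle$. Therefore

$$
\begin{aligned}
s\Delta'&=2\langle U,V\rangle-2\|U+V\|^2-\frac{2\|Z'\|^2}\epsilon+\frac{2(\mu-b)}s\\
&\le-2\|V\|^2-\frac{2\|Z'\|^2}\epsilon .
\end{aligned}
$$

The quantity $\langle W,R_*\rangle$ is the average of all gaps, so $(\mu-b)/s\le\langle U,FR_*\rangle$. Completing the square and using (8) gives the lower bound in (4). The upper bound follows in the same way from $(\mu-b)/s\ge\langle U,FR\rangle-2b/s$. ∎

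## C Proof of Section 5

*Proof of Theorem 2(a).* Suppose $s>0$ is the first time at which $f_{nl}=f_{nl'}$. By (5) and (6), at that time

$$
\Big(\ln\frac{f_{nl}}{f_{nl'}}\Big)'=\epsilon f_{nl}(s)\int_0^s\big(f_{nl}(u)-f_{nl'}(u)\big)\,r_n(u)^\top r_n(s)\,du>0.
$$

This is impossible at a first crossing from above. ∎

*Proof of Theorem 2(b).* In this proof $C$ denotes absolute constants. The hypothesis gives $\delta\le1/C_0$, so we may take $\delta$ to be smaller than any fixed absolute constant. Set $\xi=10^{-3}$ and $S=\xi K/\sqrt{\epsilon\delta}$.

**Step 1: times $s\le S$.** As long as $\|Z\|\le0.1$, each entry of $F$ is within a factor $e^{0.2}$ of its initial value. Thus $\|E\|^2+h/M\le3\delta$, and in particular $\|E\|\le1/2$. We have

$$
\|FR\|^2\ge2\langle R,R_*\rangle-\operatorname{tr}(R_*^\top G^{-1}R_*),\qquad G^{-1}=I-E+EG^{-1}E .
$$

Since $\beta\le3/2$, it follows that

$$
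\gamma-\|FR\|^2\le\gamma^2\big(h/M+2\|E\|^2\big)\le14\delta/K^2 .
$$

Let $\mathcal I(s)=\int_0^s\|Z'\|^2/\epsilon$. Cauchy–Schwarz gives $s\|U\|^2\le\int_0^s\|FR\|^2$. The definition of $\delta$ gives $b\le\delta S/(\xi K^2)$. Hence, for $s\le S$,

$$
s\Delta+2\mathcal I\le2b+\int_0^s\big(\gamma-\|FR\|^2\big)\le\frac{16\,\delta S}{\xi K^2}.
$$

As $\Delta\ge0$, we obtain $\|Z\|^2\le\epsilon S\,\mathcal I\le8\xi<0.01$. By continuity, these bounds hold on all of $[0,S]$. With $\theta^2=16\delta/\xi$, they give

$$
f_{nl}(S)\ge e^{-0.2}f_{nl}(0),\qquad K^2\Delta(S)\le\theta^2 .
$$

**Step 2: a decoder proxy for the weight.** Let $s\ge S$. By (3) and (4),

$$
\|KU-KFR_*\|\le\theta,\qquad h/(M-1)\le\theta^2.
$$

Let $u_+$ be the entrywise positive part of column $n$ of $U$, and put $\omega=\|u_+\|$. Column $n$ of $KFR_*$ is $f_n-\frac1{M-1}\sum_{k\ne n}f_k$. Its positive part has norm at most 1, and its inner product with $f_n$ is at least $1-\theta^2$. Thus $|K\omega-1|\le2\theta$.

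Row $l$ of $KFR_*$ is $f_{nl}\zeta_n$. Writing $U_l$ and $V_l$ for rows, the ratio $\Phi=\|U_l\|/\omega$ therefore satisfies

$$
|\Phi-\sqrt\beta f_{nl}|\le C\sqrt\delta. \tag{9}
$$

Also $\|U_l\|\le\sqrt2\,U_{ln}\le\sqrt2\,\omega$.

**Step 3: the proxy is almost nondecreasing.** Put $x=s\omega'/\omega$. Then $|x|\le\|V\|/\omega$, and

$$
\tfrac12\omega^2s(\Phi^2)'=\langle U_l,V_l\rangle-x\|U_l\|^2 .
$$

Column $n$ of $FR$ is entrywise at most $q_nf_n$. Pairing it with $u_+/\omega$ gives $\omega(1+x)\le q_n$. Moreover, $w_{nn}\le s\omega$.

Let $P=U_l+V_l=f_{nl}r_n$. Equations (6) and (7) give

$$
\frac{z_l'}{\epsilon s}\ge\langle U_l,P\rangle-\beta f_{nl}^2q_n\omega .
$$

Suppose first that $\|V\|\le\omega$. Multiply by $1+x\in[0,2]$ and use $\beta f_{nl}^2q_n^2\le\|P\|^2$:

$$
\begin{aligned}
(1+x)\frac{z_l'}{\epsilon s}&\ge(1+x)\langle U_l,P\rangle-\|P\|^2\\
&=-\tfrac12\omega^2s(\Phi^2)'+x\langle U_l,V_l\rangle-\|V_l\|^2 .
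\end{aligned}
$$

Consequently,

$$
\tfrac12\omega^2s(\Phi^2)'\ge-4\|V\|^2-\frac{2|z_l'|}{\epsilon s}. \tag{10}
$$

If $\|V\|>\omega$, the left side of (10) has absolute value at most $4\omega\|V\|\le4\|V\|^2$. So (10) holds in this case too.

By (3) and Cauchy–Schwarz,

$$
\int_S^\infty\frac{\|V\|^2}s\,ds\le\frac{\Delta(S)}2,\qquad \int_S^\infty\frac{|z_l'|}{\epsilon s^2}\,ds\le\frac{\sqrt{\Delta(S)}}{2\sqrt\epsilon\,S}.
$$

Both bounds are at most $C\delta/K^2$. Since $\omega\ge1/(2K)$, integrating (10) gives $\Phi(s)^2\ge\Phi(S)^2-C\delta$. By (9) and Step 1,

$$
f_{nl}(s)\ge e^{-0.2}f_{nl}(0)-C\sqrt\delta.
$$

This is at least $f_{nl}(0)/2$ when $C_0$ is large enough. ∎

## D Proof of Section 6

We show that the data are fitted, then that $\Delta\to0$, and then that $\Delta$ decays fast enough to make $U$ converge.

### D.1 The data are fitted

Call a nonempty proper set $J\subset[M]$ a *$g$-cut* of $x\in\mathbb R^M$ if $x_i-x_j\ge g$ for all $i\in J$ and $j\notin J$.

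**Lemma 3.** *Let $x:[0,S]\to\mathbb R^M$ be $C^1$, with $x(0)=0$ and $\sum_jx_j=0$. Let $g>0$, and let $\phi\ge0$ be integrable. Suppose $\sum_{j\in J}x_j'\le\phi$ whenever $J$ is a $g$-cut of $x$. Then $\|x\|_\infty\le gM/2+\int_0^S\phi$.*

*Proof.* Consider the Lipschitz function

$$
\Psi=\max_{J\subseteq[M]}\Big(\sum_{j\in J}x_j-\frac g2|J|(M-|J|)\Big).
$$

Almost everywhere, $\Psi'=\sum_{j\in J}x_j'$ for a maximizing set $J$. If $J$ is empty or equal to $[M]$, this is zero. Otherwise, comparing $J$ with $J\setminus\{i\}$ and with $J\cup\{j\}$ shows that $J$ is a $g$-cut. Thus $\Psi\le\int_0^S\phi$. Taking singletons and their complements in the maximum proves the claim. ∎

**Lemma 4.** *Under Assumption 1, $\liminf_{s\to\infty}\mu(s)/s>0$.*

*Proof.* Choose a token $l_n\in D_n$ for each class. Then

$$
\mu'\ge\|FR\|^2\ge\sum_nf_{nl_n}^2q_n^2\ge\frac1K\min_nf_{nl_n}^2. \tag{11}
$$

Under (B), the claim now follows from Theorem 2(b).

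Assume (A). We first prove that $\mu\to\infty$. Suppose not. By Lemma 2, $Q$ is then bounded below, so $|r_{nj}|\le Ce^{-d_{nj}}$ for $j\ne n$. Fix $S>e$, and put

$$
H=\max_{s\le S}\max_{m,l}|z_{ml}(s)|,\qquad B=\ln S+\sqrt H .
$$

We work on $[0,S]$, with constants $C$ independent of $S$.

**Step 1: distinct rows of $Y$.** Splitting the gaps at $2\ln S$ gives $w_n^\top r_n\le2q_n\ln S+C/S$. For $l\in D_n$, equation (6) gives the following analogue of the invariants in [2]:

$$
\big(\tfrac12\|y_l\|^2-z_l/\epsilon\big)'=f_{nl}^2\,w_n^\top r_n\le2a_l'\ln S+C/S .
$$

Hence $a_l^2/2\le H/\epsilon+2a_l\ln S+C$, so $a_l\le CB$. Let $A$ be the sum of $a_l$ over all distinct tokens. Then

$$
A\le CB,\qquad A'=\sum_nq_n\sum_{l\in D_n}f_{nl}\ge0 .
$$

**Step 2: common rows of $Y$.** Let $c$ be a common token, and let $J$ be a $(2\ln S)$-cut of $y_c$. Consider the contribution of a class $n$ containing $c$ to $\sum_{j\in J}Y_{cj}'$. If $n\notin J$, it is nonpositive. If $n\in J$, it equals $f_{nc}\sum_{j\notin J}|r_{nj}|$. By (A), all other tokens of this class are distinct. There are two cases.

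- If $f_{nc}\le1/2$, then $\sum_{l\in D_n}f_{nl}\ge f_{nc}$. The contribution is at most $f_{nc}q_n\le A'$.
- If $f_{nc}>1/2$, then $d_{nj}\ge\ln S$ for $j\notin J$, because distinct tokens contribute nonnegatively to every gap of their class. The contribution is at most $C/S$.

Lemma 3 gives $\|y_c\|\le CB$. Rows of tokens contained in no class remain zero. Thus $\|Y\|\le CB$.

**Step 3: attention logits.** Let $J$ be a $g$-cut of $z_m$, and let $\psi(n)=m$. The contributions of class $n$ to the coordinates of $z_m'$ sum to zero. So its contribution to $\sum_{l\in J}z_{ml}'$ vanishes unless the class contains tokens on both sides of the cut.

If it does, then $f_{nl}\le Ce^{-g}$ for all $l\notin J$. By (A), its tokens on at least one side are all distinct.

- Suppose its tokens outside $J$ are all distinct. By (6) and $y_l^\top r_n\ge0$, the contribution is at most
$$\epsilon\sum_{l\notin J}f_{nl}^2\,w_n^\top r_n\le CBe^{-g}A'.$$
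- Suppose its tokens in $J$ are all distinct. Let $f^+$ and $f^-$ be the restrictions of $f_n$ to $J$ and to its complement. The contribution is
$$\epsilon\big\langle Yr_n,\ \|f^-\|^2f^+-\|f^+\|^2f^-\big\rangle\le CBq_n\|f^+\|\|f^-\|\le CBe^{-g}A'.$$

Apply Lemma 3 with $g=2\ln B$. It gives $H\le C+C\ln(\ln S+\sqrt H)$, and hence $H=O(\ln\ln S)$. By (11), $\mu(S)\ge Se^{-4H}/C\to\infty$. This contradiction proves that $\mu\to\infty$.

**Step 4: linear growth.** We use the argument of [9]. For large $s$, Lemma 2 gives $0<\mu-b\le\langle Y,Y'\rangle$. Therefore

$$
\mu'\ge\|Y'\|^2\ge\frac{\langle Y,Y'\rangle^2}{\|Y\|^2}\ge(\mu-b)(\ln\|Y\|)' .
$$

So $(\mu-b)/\|Y\|$ is eventually positive and nondecreasing. It is a lower bound for $\|Y'\|$, so $\mu'$ is eventually bounded away from zero. ∎

### D.2 The potential tends to zero

**Lemma 5.** *Under Assumption 1, $\Delta(s)\to0$.*

*Proof.* By (3) and $\Delta\ge0$, there are times $s_i\to\infty$ along which $V\to0$ and $Z'\to0$. Pass to a subsequence along which the bounded quantities $F$, $R$ and $\mu/s$ converge. In this proof, $F$, $G$, $R$ and $q_n$ denote the limits. By Lemma 4, $\sigma=\lim\mu(s_i)/s_i$ is positive.

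The scaled output logits $W(s_i)/s_i$ converge to $\bar W=GR$. By Lemma 2, every gap of $\bar W$ is at least $\sigma$, and $\langle\bar W,R\rangle=\sigma$. So every gap with $r_{nj}\ne0$ equals $\sigma$. Also,

$$
0<\sigma/\beta\le\bar w_{nn}=q_n+\sum_{k\ne n}G_{nk}r_{kn}\le q_n. \tag{12}
$$

Call a class *anchored* if one of its distinct tokens has positive weight in $F$. For such a class, dividing the second equation of (6) by $s_i$ and taking the limit gives $\|r_n\|^2=\bar w_n^\top r_n$. By (5), (7) and (12),

$$
\beta q_n^2\le\|r_n\|^2=\bar w_n^\top r_n\le\beta q_n\bar w_{nn}\le\beta q_n^2 .
$$

Equality holds throughout. Thus $r_n=q_n\zeta_n$ and $\bar w_{nn}=q_n$. Each term of the sum in (12) is nonpositive, so $G_{nk}r_{kn}=0$ for all $k\ne n$. If $k$ is also anchored, then $r_{kn}<0$, so $G_{nk}=0$. Under (B), every class is anchored by Theorem 2(b), and hence $G=I$.

Now assume (A). A class that is not anchored has $f_k=e_c$, where $c$ is its common token. Two classes cannot have the same vector $f_k$, because all gaps are positive. So the classes that are not anchored are mutually orthogonal, and an anchored class $n$ overlaps with at most one of them, say $k$.

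All entries of $r_n$ are nonzero, so all gaps of $\bar w_n$ are equal. Since $\bar w_n$ sums to zero and $\bar w_{nn}=q_n$, we get $\bar w_n=q_n\zeta_n=r_n$. On the other hand, $\bar w_n=r_n+G_{nk}r_k$, and $r_k\ne0$ by (12). Hence $G_{nk}=0$, and again $G=I$.

Equations (4) and (8) now give $\Delta(s_i)\to0$. Monotonicity of $\Delta$ completes the proof. ∎

### D.3 Convergence once the potential is small

**Lemma 6.** *There are $\Delta_0,C>0$ and $\nu\in(0,1/4]$ with the following property. If $S\ge1$ and $\Delta(S)\le\Delta_0$, then $F$ converges to a matrix $F^\infty$ with orthonormal columns, $U\to F^\infty R_*$, and for all $s\ge S$,*

$$
\sqrt{\Delta(s)}+\int_s^\infty\frac{\|V(u)\|}u\,du+\|F(s)-F^\infty\|\le C\sqrt{\Delta(S)+\frac1S}\ \Big(\frac Ss\Big)^{\nu}. \tag{13}
$$

*The constants depend only on $K,M,\pi,\epsilon$ and the smallest nonzero token probability $p_{\min}$. Under (A), they do not depend on $p_{\min}$.*

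*Proof.* Fix $s\ge S$. By (3) and (4), we can make $h$ as small as needed by choosing $\Delta_0$ small.

**Step 1: a direction that shrinks every overlap.** Set $\Gamma=1$ under (A), and $\Gamma=1/p_{\min}$ otherwise. Call a pair $(n,l)$ *heavy* if $f_{nl}^2>\Gamma h$. For a heavy pair and $k\ne n$, the bound $f_{nl}f_{kl}\le h$ gives $f_{kl}<f_{nl}/\Gamma$. So each token belongs to at most one heavy pair.

We choose levels $u_n\in[K]$ such that $u_n<u_k$ whenever $(n,l)$ is heavy, $k\ne n$ contains $l$, and $\psi(k)=\psi(n)$.

- Under (A), let $u_n=1$ if class $n$ forms a heavy pair with a common token, and let $u_n=2$ otherwise.
- In general, such $n$ and $k$ satisfy $N_n/N_k=p_{nl}f_{kl}/(p_{kl}f_{nl})<1$. So we take $u_n=1+\#\{k:N_k<N_n\}$.

Define $v\in\mathbb R^{M\times M}$ by $v_{\psi(n)l}=u_n$ for heavy pairs $(n,l)$, with all other entries zero. Put $\tau_{nl}=u_n-v_{\psi(n)l}$. Then $\tau_{nl}=0$ on heavy pairs, and $1\le\tau_{nl}\le K$ on all other pairs with $p_{nl}>0$.

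Let $\partial$ denote the derivative with respect to $Z$ in direction $v$. Then

$$
\partial f_{nl}=f_{nl}(\bar\tau_n-\tau_{nl}),\qquad 0\le\bar\tau_n:=\sum_lf_{nl}^2\tau_{nl}\le KM\Gamma h .
$$

Thus $\|\partial F\|^2\le\sum_{n,l}f_{nl}^2\tau_{nl}^2\le Ch$. Take $h$ small enough that every $\bar\tau_n\le1/4$. For a token contained in two classes $n\ne k$, we have $1\le\tau_{nl}+\tau_{kl}\le2K$. Hence

$$
-2KG_{nk}\le\partial G_{nk}\le-\tfrac12G_{nk}\qquad(n\ne k).
$$

**Step 2: a Łojasiewicz inequality.** By (2), $\langle Z',v\rangle=\epsilon s\langle U,(\partial F)R\rangle$. Substituting $U=FR-V$ gives

$$
\frac12\sum_{n\ne k}\partial G_{nk}\,r_n^\top r_k=\frac{\langle Z',v\rangle}{\epsilon s}+\langle V,(\partial F)R\rangle .
$$

Put $\rho=\|R-R_*\|$. For $n\ne k$, we have $r_n^\top r_k=-\gamma^2/M+O(\rho)$. Therefore

$$
\frac{\gamma^2h}{4M}\le C\Big(h\rho+\sqrt h\,\|V\|+\frac{\|Z'\|}s\Big).
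$$

Young's inequality gives

$$
h\le C\big(h\rho^2+\|V\|^2+\|Z'\|^2+s^{-2}\big).
$$

Take $h$ small enough that $Ch\le1$. Then (4) and (8) give

$$
\Delta\le\|V\|^2+h-\rho^2+\frac{4b}s\le C\Big(\|V\|^2+\frac{\|Z'\|^2}\epsilon+\frac1s\Big).
$$

**Step 3: finite length.** Combining this with (3) gives $s\Delta'\le-2\nu\Delta+2/s$ for some $\nu\in(0,1/4]$. Integrating,

$$
\Delta(s)\le\big(\Delta(S)+4/S\big)(S/s)^{2\nu}.
$$

By (3) and Cauchy–Schwarz, $\int_s^{2s}\|V\|\,du/u\le\sqrt{\Delta(s)}$. Summing over dyadic intervals bounds the integral in (13).

Since $U'=V/s$, the matrix $U$ converges at this rate. By (4), so does $FR_*$. The matrix $R_*$ has a right inverse, so $F$ converges at the same rate. Finally, $h\to0$ by (4), so the limiting columns are orthonormal. ∎

### D.4 Proofs of Theorems 3–5

*Proof of Theorem 3.* Lemmas 5 and 6 give $\|F-F^\infty\|=O(s^{-\nu})$. The columns of $F^\infty$ are nonnegative and orthogonal, so their supports are disjoint.

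Since $\Delta\to0$ and $\|U\|^2\to\gamma$, we have $\mu/s\to\gamma$. By Lemma 2,

$$
\eta_Yt=\int_0^s\frac{du}{Q(u)}=\int_0^se^{\mu(u)+O(1)}\,du .
$$

Hence $\ln t\sim\gamma s$. This gives the stated rate, and $Y/\ln t\to F^\infty R_*/\gamma$, which is the stated limit. Lastly, Lemma 2 and (8) give

$$
\frac d{dt}\frac1L=\eta_Y\Big(\frac QL\Big)^2\mu'\ge\eta_Y\big(\gamma-o(1)\big).
$$

Integrating proves the loss bound. ∎

*Proof of Theorem 4.* Let $F^0$ have columns $p_n^0/\|p_n^0\|$. For the data $p^0$, training $Y$ with $Z=0$ gives $Y=F^0\int R$. Thus $y_l=f_{nl}w_n$ for $l\in D_n$, and the attention gradient vanishes. By uniqueness, the joint flow has $F\equiv F^0$. Lemma 5 applies to $p^0$, so $\Delta\to0$.

Given $\theta\in(0,\Delta_0)$, choose $S\ge1$ with $\Delta(S)+1/S<\theta$ for $p^0$. The vector field (2) is smooth in $(Y,Z,p)$. So for $p$ close to $p^0$, the same inequality holds and $\|F(S)-F^0\|<\theta$. The constants in Lemma 6 are uniform under (A). Hence $\|F^\infty-F^0\|\le\theta+C\sqrt\theta$. Since $\theta$ was arbitrary, the theorem follows. ∎

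*Proof of Theorem 5.* **Step 1: reduction by symmetry.** The flow is invariant under permutations of the classes, and under permutations of the output labels $K+1,\dots,M$. Thus $f_{nc}=:f$ is independent of $n$.

The vector $\sum_nr_n$ is constant on $[K]$, constant and negative on the complement, and sums to zero. So it equals $\varrho\,\hat y$ for a fixed unit vector $\hat y$, with $0<\varrho\le\sqrt2$. Write $y_c=a\hat y$ and $\sigma=\langle W,R\rangle$, and let $z_c$ be the attention logit of $c$. Equation (2) becomes

$$
a'=f\varrho,\qquad z_c'=\epsilon f(a\varrho-f\sigma).
$$

Put $\varrho_*=\|R_*^\top\mathbf 1\|$, so that

$$
\varrho_*^2=\gamma^2K(1-K/M)=\gamma(1-\kappa).
$$

By Lemma 2, (13) and the definition of $\Delta$, we have $\sigma/s=\gamma+O(s^{-\nu})$. Since $F(R-R_*)=V+(U-FR_*)$ and $G\to I$, equations (4) and (13) also give

$$
\int_1^\infty|\varrho-\varrho_*|\,\frac{ds}s<\infty .
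$$

**Step 2: eliminating the normalizer.** Let $N$ be the total number of distinct tokens. Their logits sum to $-z_c$. By the positivity hypothesis and (13), each of them satisfies

$$
z_l-z_c=-\ln f+\text{const}+O(s^{-\nu}).
$$

Summing gives $\ln f=(1+1/N)z_c+\text{const}+O(s^{-\nu})$. In particular, $z_l=-\frac{\ln f}{N+1}+O(1)\to\infty$.

Let $g$ be the constant multiple of $e^{-(1+1/N)z_c}$ for which $fg=1+O(s^{-\nu})$. With $\epsilon_1=\epsilon(1+1/N)$, we have exactly

$$
g'=\epsilon_1(fg)(f\sigma-a\varrho). \tag{14}
$$

**Step 3: two bounds.** Equation (14) gives $(g^2)'\le Cs$, so $g\le Cs$ for $s\ge1$. Next, $\phi=s/(ag)$ satisfies

$$
s(\ln\phi)'\le1-\epsilon_1(fg)\,\phi\,a^2\Big((fg)\,\phi\,\frac\sigma s-\varrho\Big).
$$

We have $a\ge a(1)>0$. So, for large $s$, the right side is negative whenever $\phi$ exceeds a fixed constant. Thus $\phi$ is bounded, which means $f\le Ca/s$.

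**Step 4: the exponent.** Divide (14) by $\epsilon_1as$, and use $f/a\le C/s$ and $a'=f\varrho$:

$$
\frac{g'}{\epsilon_1as}=\frac\gamma{\varrho_*}\Big(\frac{a'}a-\frac{1-\kappa}s\Big)+O\Big(\frac{s^{-\nu}+|\varrho-\varrho_*|}s\Big). \tag{15}
$$

The error term is integrable. Integration by parts gives

$$
\int_1^s\frac{g'}{au}\,du=\Big[\frac g{au}\Big]_1^s+\int_1^s\Big(\frac{fg\varrho}{a^2u}+\frac g{au^2}\Big)du. \tag{16}
$$

The right side is bounded below. So (15) gives $a\ge s^{1-\kappa}/C$.

Together with $g\le Cs$ and $\kappa<1$, this lower bound shows that (16) has a finite limit. By (15), $\ln a-(1-\kappa)\ln s$ converges. Hence $a\sim Cs^{1-\kappa}$ with $C>0$.

Step 3 now gives $f=O(s^{-\kappa})$. If $f=o(s^{-\kappa})$, then $a'\le\sqrt2f$ would give $a=o(s^{1-\kappa})$, a contradiction. Substituting $\ln t\sim\gamma s$ completes the proof. ∎
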